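\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\E{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\eps{\varepsilon}
\newcommand\pl{\lambda^{O(1)}}
\newcommand\sD{\mathsf D}
\newcommand\sE{\mathsf E}
\newcommand\cE{\mathcal E}
\newcommand\cS{\mathcal S}
\newcommand\cP{\mathcal P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\saw}{saw}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{ass}{Assumption}

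\title{Near-Optimal Work Complexity of Zeroth-Order Stochastic Bilevel Optimization with Inexact Lower-Level Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derivative-free methods for bilevel learning spend almost all of their work on inexact lower-level solves. We ask how much of this work is needed to reach an $\eps$-stationary point of the Gaussian smoothing, at scale $\eta$, of an upper-level objective with $d$ hyperparameters. The multilevel method of Chada, Salehi, Staudigl and Weissmann needs $\widetilde O(d^{3/2}\eta^{-3}\eps^{-4})$ lower-level iterations with a linearly convergent solver or averaged SGD, and $O(d^{5/2}\eta^{-5}\eps^{-6})$ with final-iterate SGD. Under weaker assumptions, we reduce all three bounds to $\widetilde O(d\eta^{-3}\eps^{-3})$. We then prove that this is optimal up to logarithms, jointly in $d$, $\eta$ and $\eps$, when $d$ lies between a polylogarithm and a fixed power of $1/\eps$. More generally, if error $\beta$ costs $c(\beta)$ and $c$ is doubling, the minimax work is $d(\eta\eps)^{-3}\sup_{\eta\eps\le\beta\le1}\beta^2c(\beta)$ up to logarithms. The lower bound holds for all adaptive randomized algorithms. It uses an objective whose smoothing forces each hidden direction through a tree of bilinear maps, so that weak correlation with that direction is useless.
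\end{abstract}

\section{Introduction}\label{sec:intro}
In bilevel learning, the hyperparameters of a variational reconstruction method are fitted to training data. The reconstruction is often a nonsmooth function of the hyperparameters and can only be computed approximately. This has motivated derivative-free methods that tolerate inexact solves \cite{SWL,CSSW,ESTW}. Their natural measure of cost is the total number of lower-level iterations. Chada, Salehi, Staudigl and Weissmann \cite{CSSW} bounded this number for a multilevel Monte Carlo (MLMC) method. This paper improves their bounds and shows that, at high accuracy, only logarithmic factors remain to be gained.

\subsection{Mathematical formulation}
Let $Z=(X,D)$ be a random pair of ground truth and data. Given a lower-level objective $F$ and a loss $g$, put
\[
h(y,D)\in\argmin_x F(x,y,D),\qquad G(y;Z):=g(h(y,D),X),\qquad \Psi(y):=\E\,G(y;Z)
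\]
for $y\in\R^d$. The Gaussian smoothing \cite{NS} of a function $\varphi$ is $\varphi_\eta(y):=\E\,\varphi(y+\eta U)$, where $U\sim\mathcal N(0,I_d)$. As in \cite{CSSW}, the scale $\eta>0$ is given, and the task is to return a random point $\widehat Y$ with
\begin{equation}\label{eq:goal}
\E\|\nabla\Psi_\eta(\widehat Y)\|^2\le\eps^2 .
\end{equation}

\subsection{Solution strategy}
The method of \cite{CSSW} builds a new multilevel gradient estimate at each of $O(\sqrt d\,\eta^{-1}\eps^{-2})$ outer steps. But the loss values that estimate $\nabla\Psi_\eta$ also estimate its Hessian, and second-order information lets us carry one gradient estimate along the iterates. The whole run then costs as much as $O(\eta^{-1}\eps^{-1})$ new estimates. The harder question is the converse:
\begin{quote}
\emph{Must every algorithm pay for $\eta^{-1}\eps^{-1}$ full $d$-dimensional gradient estimates?}
\end{quote}
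The obstacle is that $\Psi_\eta$ averages values of $\Psi$ at distance $\eta\sqrt d$. A query at this distance can imitate a step of length $\eta$ along a hidden unit vector while having correlation only $d^{-1/2}$ with it. Hiding each stage of the problem behind a linear function of an unknown direction therefore does not force the algorithm to learn that direction. We use a polynomial function of logarithmic degree instead.

\paragraph{Main results.}
Let $\Delta$ bound the initial gap, let $B$ bound the fluctuation of a sample loss at scale $\eta$, and let $c(\beta)$ be the cost of evaluating a loss with root mean square error $\beta$.
\begin{enumerate}
\item For $\eta\eps\le\min\{B,\Delta\}$, Algorithm~\ref{alg} achieves \eqref{eq:goal} with expected work
\[
O\bigg(\frac{d\Delta}{(\eta\eps)^3}\Big(\sum_\ell\beta_\ell\sqrt{c(\beta_\ell)}\Big)^2\bigg),
\]
where $\beta_\ell$ runs dyadically from $B$ down to about $\eta\eps$ (Theorem~\ref{thm:upper}). This improves every case of the total work bound \cite[Corollary~4.13]{CSSW}. It needs no assumption on level differences, and the sample losses need not be continuous.
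\item At high accuracy, every algorithm needs work $\widetilde\Omega(d\Delta(\eta\eps)^{-3}\beta^2c(\beta))$, for each $\beta$ from slightly above $\eta\eps$ up to $B$ (Theorem~\ref{thm:lower}). For doubling $c$, this determines the minimax work up to logarithms (Corollary~\ref{cor:minimax}).
\item Direct access to lower-level stochastic gradients of variance $\sigma^2$ does not help. The bound $\widetilde\Omega(d\Delta\sigma^2(\eta\eps)^{-3})$ holds in that model, even for a scalar quadratic lower level (Theorem~\ref{thm:lower}).
\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Lower-level solver & Bound of \cite{CSSW} & New upper bound & New lower bound\\
\midrule
GD / FISTA & $d^{3/2}\eta^{-3}\eps^{-4}$ & $d(\eta\eps)^{-3}$ & $\widetilde\Omega(d(\eta\eps)^{-3})$\\
Averaged SGD & $d^{3/2}\eta^{-3}\eps^{-4}\log^2\frac d{\eta\eps}$ & $d(\eta\eps)^{-3}\log^2\frac1{\eta\eps}$ & $\widetilde\Omega(d(\eta\eps)^{-3})$\\
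Final-iterate SGD & $d^{5/2}\eta^{-5}\eps^{-6}$ & $d(\eta\eps)^{-3}\log^2\frac1{\eta\eps}$ & $\widetilde\Omega(d(\eta\eps)^{-3})$\\
$c(\beta)\asymp\beta^{-a}$, $a>2$ & $d^{(a+1)/2}\eta^{-a-1}\eps^{-a-2}$ & $d(\eta\eps)^{-a-1}$ & $\widetilde\Omega(d(\eta\eps)^{-a-1})$\\
\bottomrule
\end{tabular}
\caption{Total work when $\Delta$, $B$, the solver constants and the Lipschitz constant of $\Psi$ are of order one and $\eta\sqrt d\lesssim1$, as in \cite[Remark~4.14]{CSSW}. The last row applies \cite[Theorem~4.5]{CSSW} with the favorable exponent $p=r+2$. The lower bounds need $d\ge\mathrm{polylog}(1/\eps)$ and $\eps\le\min\{\eta,d^{-5/2}\}/\mathrm{polylog}(1/\eps)$. In the first and last rows they concern black-box solvers with the given cost.}
\label{tab}
\end{table}

\subsection{Related work}
Gaussian smoothing with inexact solves was analyzed for inverse problems in \cite{SWL}, and \cite{CSSW} added multilevel sampling. Ebner, Staudigl, Tran-Dinh and Weissmann \cite{ESTW} have since obtained $O(d^{3/2}\delta^{-1}\eps^{-3})$ evaluations for finite sums smoothed over a ball of radius $\delta$, extending \cite{CXL}. They assume Lipschitz sample losses and solve every lower-level problem to accuracy at most of order $\delta\eps/\sqrt d$. With SGD as the solver, this multiplies their bound by at least $d(\delta\eps)^{-2}$. For Goldstein stationarity with unbiased values, the rates $d\delta^{-1}\eps^{-3}$ for Lipschitz samples and $d^2\delta^{-3}\eps^{-3}$ for independent noise are due to \cite{KS} and \cite{LWYL}.

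Our algorithm is assembled from known devices. Multilevel sampling with a random level comes from \cite{Giles,RG}. Its use with SGD runs of geometrically growing length is due to \cite{ACJJS}, and \cite{HWCH} combines it with variance reduction for first-order oracles. Recursive gradient estimation \cite{FLLZ} was driven by Hessian--vector products in \cite{SRHQM,ACDFSS}, and the Gaussian Hessian estimator appears in \cite{BG}. Oracles with a price for accuracy are also studied in \cite{PJ,Suv}. What we add is that a second-moment bound on finite differences suffices to run this combination.

The closest lower bounds are those of Zhang et al.\ \cite{Zhang} and Xia and Yuan \cite{XY}, who prove $\Omega(d\delta^{-1}\eps^{-3})$ for Goldstein stationarity with Lipschitz samples. Stationarity of $\Psi_\eta$ gives Goldstein stationarity at radius $\delta\approx\eta\sqrt d$. Their bounds thus transfer to \eqref{eq:goal} only with the factor $\sqrt d$, and they do not price accuracy. Like \cite{XY}, we combine sequential hiding in the style of \cite{CDHS} with an information cost per stage, and we nest two chains to allow a large gap. A descending valley inside a plateau that slopes back to the start is an idea from local search \cite{Aldous}. The coordinate-flipping information bound follows \cite{Shamir}. The main new ingredient is the tree of Section~\ref{sec:tree}, which recovers the missing $\sqrt d$.

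\subsection{Organization of the paper}
Section~\ref{sec:method} defines the estimators and the algorithm, and Section~\ref{sec:conv} proves convergence. Section~\ref{sec:cost} contains the upper and lower work bounds. Section~\ref{sec:hard} builds the hard objective. Three lemmas are proved in the appendix.

\section{Multilevel derivative-free estimation}\label{sec:method}

\subsection{Standing assumptions and notation}
The standard Gaussian density is denoted by $\pi$, and $U$ is always independent of $Z$. Unless it is fixed in a statement, $C$ is an absolute constant that may change between occurrences.

\begin{ass}[Objective]\label{a:obj}
The loss $G$ is jointly measurable and $G(y;Z)$ is square integrable for each $y$. The function $\Psi$ is $L$-Lipschitz, and $\Psi_\eta(0)-\inf\Psi_\eta\le\Delta$.
\end{ass}

\begin{ass}[Local fluctuations]\label{a:fd}
For each $y$ there is a square integrable $\bar G_y(Z)$ with
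\[
\E\big[|G(y+\eta U;Z)-\bar G_y(Z)|^2\,\|U\|^2\big]\le dB^2 .
\]
\end{ass}

\begin{ass}[Solver]\label{a:solver}
There is a nonincreasing function $c:(0,\infty)\to[1,\infty)$ such that, for each tolerance $\beta>0$, a solver call of cost $c(\beta)$ returns a value $G_\beta(y;Z)$ with
\[
\sup_y\E|G_\beta(y;Z)-G(y;Z)|^2\le\beta^2 .
\]
This value is jointly measurable in $y$, $Z$ and the solver's randomness, which is fresh at each call.
\end{ass}

These conditions follow from those of \cite{CSSW}. Their finite-difference assumption is the case $\bar G_y=G(y;\cdot)$ of Assumption~\ref{a:fd}, with $C_{\rm fd}=dB^2/\eta^2$. Their bias $b_\ell$ bounds the mean square error of the level-$\ell$ loss, so one may take for $c(\beta)$ the cost of the first level with $b_\ell\le\beta^2$. The algorithm never uses $\bar G_y$.

We need two facts about smoothing. Since $\nabla\varphi_\eta(y)=\E[\varphi(y+\eta U)U]/\eta$, testing against a unit vector gives
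\begin{equation}\label{eq:bias}
\|\nabla\varphi_\eta(y)\|\le\eta^{-1}\sup|\varphi| .
\end{equation}
If $\varphi$ is $L$-Lipschitz, Gaussian concentration gives $\E|\varphi(y+\eta U)-\varphi_\eta(y)|^4\le16(\eta L)^4$. By Cauchy--Schwarz,
\begin{equation}\label{eq:lipB}
\E\big[|\varphi(y+\eta U)-\varphi_\eta(y)|^2\|U\|^2\big]\le d\,(3\eta L)^2 .
\end{equation}
In particular, $L$-Lipschitz sample losses satisfy Assumption~\ref{a:fd} with $B=3\eta L$.

\subsection{Gradient and Hessian estimators}
Assume $\eta\eps\le B$. Put $\beta_\ell:=2^{-\ell}B$ and let $\bar\ell$ be the first index with $\beta_{\bar\ell}\le\eta\eps/4$. Define
\[
\cS:=\sum_{\ell=0}^{\bar\ell}\beta_\ell\sqrt{c(\beta_\ell)},\qquad
\cP:=\sum_{\ell=0}^{\bar\ell}\frac{\beta_\ell}{\sqrt{c(\beta_\ell)}},\qquad
p_\ell:=\frac{\beta_\ell}{\cP\sqrt{c(\beta_\ell)}} .
\]
A \emph{draw} at $y$ samples independently a level $\ell\sim(p_\ell)$, a pair $Z$, a Gaussian $U$, and a vector $\widetilde U$ with density $\|u\|^2\pi(u)/d$. The last vector has uniform direction and squared norm $\chi^2_{d+2}$. Two solver calls give
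\[
\delta_\ell:=\begin{cases}
G_{\beta_0}(y+\eta U;Z)-G_{\beta_0}(y+\eta\widetilde U;Z),&\ell=0,\\
G_{\beta_\ell}(y+\eta U;Z)-G_{\beta_{\ell-1}}(y+\eta U;Z),&\ell\ge1,
\end{cases}
\]
and we set
\[
\mathcal G(y):=\frac{\delta_\ell}{\eta p_\ell}\,U,\qquad
\mathcal H(y):=\frac{\delta_\ell}{\eta^2p_\ell}\,(UU^\top-I).
\]
Let $\Phi$ be the Gaussian smoothing of $y\mapsto\E\,G_{\beta_{\bar\ell}}(y;Z)$. The next lemma is proved in Appendix~\ref{app:oracle}.

\begin{lem}[Estimator bounds]\label{lem:oracle}
Under Assumptions~\ref{a:obj}--\ref{a:solver}, there is an absolute constant $C_1$ such that $V:=C_1d\,\cP\cS/\eta^2$ satisfies the following for all $y$ and all unit vectors $e$.
\begin{enumerate}
\item[\rm(i)] $\E\,\mathcal G(y)=\nabla\Phi(y)$, $\E\,\mathcal H(y)=\nabla^2\Phi(y)$, and $\|\nabla\Phi(y)-\nabla\Psi_\eta(y)\|\le\eps/4$.
\item[\rm(ii)] $\E\|\mathcal G(y)\|^2\le V$, $\E\|\mathcal H(y)e\|^2\le V/\eta^2$, and $\|\nabla^2\Psi_\eta(y)\|\le\sqrt V/\eta$.
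\item[\rm(iii)] A draw has expected cost at most $2\cS/\cP$, and $V\ge\eps^2$.
\end{enumerate}
\end{lem}

\subsection{The algorithm}
Algorithm~\ref{alg} refreshes its search direction every $n$ steps and otherwise updates it with a single draw. Multiplying a vector by $\mathcal H$ takes $O(d)$ arithmetic operations.

\begin{algorithm}[h]
\caption{Recursive multilevel derivative-free optimization}\label{alg}
\begin{algorithmic}[1]
\STATE Set $Y_0=0$, $n=\lceil16V/\eps^2\rceil$, $\gamma=\eta/(4\sqrt{nV})$ and $K=\lceil4\Delta/(\gamma\eps^2)\rceil$.
\FOR{$k=0,\dots,K-1$}
\IF{$n$ divides $k$}
\STATE Let $\widehat V_k$ be the mean of $n$ independent draws of $\mathcal G(Y_k)$.
\ELSE
\STATE Pick $Y'$ uniformly on the segment $[Y_{k-1},Y_k]$ and set $\widehat V_k=\widehat V_{k-1}+\mathcal H(Y')(Y_k-Y_{k-1})$.
\ENDIF
\STATE Set $Y_{k+1}=Y_k-\gamma\widehat V_k$.
\ENDFOR
\RETURN $\widehat Y$ chosen uniformly from $Y_0,\dots,Y_{K-1}$.
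\end{algorithmic}
\end{algorithm}

\section{Convergence under a controlled estimator error}\label{sec:conv}
The error of the search direction grows with the steps taken since the last refresh. The descent produced by those steps pays for it.

\begin{theorem}[Convergence]\label{thm:conv}
Under Assumptions~\ref{a:obj}--\ref{a:solver} and $\eta\eps\le B$, Algorithm~\ref{alg} achieves \eqref{eq:goal}.
\end{theorem}
\begin{proof}
Write $\Sigma:=\gamma^{-2}\sum_{k<K}\E\|Y_{k+1}-Y_k\|^2$ and $e_k:=\widehat V_k-\nabla\Psi_\eta(Y_k)$. Given the past, $\mathcal H(Y')(Y_k-Y_{k-1})$ has mean $\nabla\Phi(Y_k)-\nabla\Phi(Y_{k-1})$. Hence $\widehat V_k-\nabla\Phi(Y_k)$ is a martingale between refreshes. If $k_0\le k$ is the last refresh, Lemma~\ref{lem:oracle} gives
\[
\E\|\widehat V_k-\nabla\Phi(Y_k)\|^2\le\frac Vn+\frac V{\eta^2}\sum_{i=k_0}^{k-1}\E\|Y_{i+1}-Y_i\|^2 .
\]
Each step occurs in at most $n$ of these sums. Adding the bias and using $nV\gamma^2/\eta^2=1/16$, we obtain
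\begin{equation}\label{eq:errsum}
\sum_{k<K}\E\|e_k\|^2\le\frac{K\eps^2}4+\frac\Sigma8 .
\end{equation}
Since $\gamma\|\nabla^2\Psi_\eta\|\le1/4$, the descent lemma yields
\[
\Psi_\eta(Y_{k+1})\le\Psi_\eta(Y_k)-\frac\gamma2\|\nabla\Psi_\eta(Y_k)\|^2-\frac{3\gamma}8\|\widehat V_k\|^2+\frac\gamma2\|e_k\|^2 .
\]
Take expectations, sum over $k$ and insert \eqref{eq:errsum}. The coefficient of $\Sigma$ is negative, so
\[
\frac1K\sum_{k<K}\E\|\nabla\Psi_\eta(Y_k)\|^2\le\frac{2\Delta}{\gamma K}+\frac{\eps^2}4\le\eps^2.\qedhere
\]
\end{proof}

\section{Cost accounting and complexity analysis}\label{sec:cost}

\subsection{Abstract work bound}
The solver enters the total work only through $\cS$. The Lipschitz constant $L$ does not enter.

\begin{theorem}[Total work]\label{thm:upper}
Under Assumptions~\ref{a:obj}--\ref{a:solver} and $\eta\eps\le B$, Algorithm~\ref{alg} achieves \eqref{eq:goal} with expected work at most
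\[
C\Big(1+\frac\Delta{\eta\eps}\Big)\frac{d\,\cS^2}{(\eta\eps)^2}.
\]
\end{theorem}
\begin{proof}
There are at most $n+2K$ draws. Since $V\ge\eps^2$, we have $n\le17V/\eps^2$ and $K\le1+C\Delta V/(\eta\eps^3)$. Multiply by the expected cost $2\cS/\cP$ of a draw, and use $V\cS/\cP=C_1d\cS^2/\eta^2$.
\end{proof}

\subsection{Work complexity by lower-level solver}

\begin{cor}[Polynomial costs]\label{cor:solvers}
In Theorem~\ref{thm:upper}, suppose that $\eta\eps\le\Delta$ and $c(\beta)\lesssim1+(\sigma/\beta)^a$ with $\sigma\le B$ and a fixed $a>0$. The expected work is at most a constant times
\[
\frac{d\Delta}{(\eta\eps)^3}\times
\begin{cases}
B^2,&a<2,\\
B^2+\sigma^2\log^2\big(2B/(\eta\eps)\big),&a=2,\\
B^2+\sigma^a(\eta\eps)^{2-a},&a>2.
\end{cases}
\]
\end{cor}
\begin{proof}
We have $\cS\lesssim B+\sigma^{a/2}\sum_{\ell\le\bar\ell}\beta_\ell^{1-a/2}$ and $\beta_{\bar\ell}>\eta\eps/8$. The sum is geometric unless $a=2$, in which case it equals $\bar\ell+1$.
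\end{proof}

The condition $\sigma\le B$ can be met by enlarging $B$, after which $dB^2/\eta^2$ is of the order of the constant $C_{d,\eta}$ in \cite{CSSW}. Under the hypotheses of that paper, gradient descent and FISTA have $c(\beta)\lesssim1+\log_+(\sigma/\beta)$, which falls under the first case. Both versions of SGD have mean square error $O(1/n)$ after $n$ steps, which is the case $a=2$. This gives the upper bounds in Table~\ref{tab}. In particular, the barrier for final-iterate SGD in \cite[Proposition~4.8]{CSSW}, which concerns consecutive iterates, does not extend to other hierarchies.

\subsection{Sharpness}
We consider two forms of access. In both, the algorithm knows all parameters, may be adaptive and randomized, and may query and return arbitrary points of $\R^d$.

In the \emph{solver model}, the instance is any one satisfying Assumptions~\ref{a:obj}--\ref{a:solver}, and $Z_1,Z_2,\dots$ are independent training pairs. A call chooses $(i,y,\beta)$, costs $c(\beta)$, and reveals the number $G_\beta(y;Z_i)$. Pairs may be reused without limit.

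In the \emph{gradient model}, $\Psi$ is any $L$-Lipschitz function with $\Psi_\eta(0)-\inf\Psi_\eta\le\Delta$. The loss is $g(h,X)=h$, and the lower level minimizes $\frac12\E(x-\xi)^2$ over $x\in\R$, where $\xi\sim\mathcal N(\Psi(y),\sigma^2)$. A call chooses $(x,y)$, costs one unit, and reveals the stochastic gradient $x-\xi$ for a fresh $\xi$. This is a stochastic lower level of the form used in \cite[Section~4.3.1]{CSSW}. SGD with steps $1/k$ solves it with $c(\beta)=\lceil\sigma^2/\beta^2\rceil$.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Put
\[
W_*:=\frac{d\Delta}{(\eta\eps)^3}\,\beta^2c(\beta)\ \text{ in the solver model},\qquad
W_*:=\frac{d\Delta}{(\eta\eps)^3}\,\sigma^2\ \text{ in the gradient model}.
\]
Let $\lambda\ge\log(2+d+\Delta/(\eta\eps)+W_*)$ and suppose that
\begin{equation}\label{eq:regime}
d\ge\lambda^C,\qquad \frac\Delta{\eta\eps}\ge\lambda^Cd^3,\qquad
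\frac L\eps\ge\lambda^C\bigg(d^{5/2}+\sqrt{\frac\Delta{\eta\eps}}\bigg).
\end{equation}
In the solver model, suppose also that $B\ge8\eta L$ and $\lambda^C\eta\eps\le\beta\le B$. Then every algorithm that achieves \eqref{eq:goal} on all instances has worst-case expected work at least $\lambda^{-C}W_*$.
\end{theorem}

\begin{cor}[Minimax work]\label{cor:minimax}
Suppose that $c(\beta/2)\le K_c\,c(\beta)$ for all $\beta$, and that $B\ge8\eta L$. Put
\[
\overline W:=\frac{d\Delta}{(\eta\eps)^3}\sup_{\eta\eps\le\beta\le B}\beta^2c(\beta),\qquad
\lambda:=\log\Big(2+d+\frac\Delta{\eta\eps}+\overline W\Big).
\]
Under \eqref{eq:regime}, the minimax expected work in the solver model lies between $\lambda^{-O(1)}\overline W$ and $O(\lambda^2\overline W)$. The constants depend only on $K_c$.
\end{cor}
\begin{proof}
The sum $\cS$ has $O(\lambda)$ terms, and the square of each is at most $K_c^3$ times the supremum. This gives the upper bound. By \eqref{eq:regime}, $\lambda^C\eta\eps\le B$. Restricting the supremum to $\beta\ge\lambda^C\eta\eps$ loses a factor $\pl$ by doubling, so Theorem~\ref{thm:lower} gives the lower bound.
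\end{proof}

Both cases of Theorem~\ref{thm:lower} reduce to one query problem. Let $f=f^0-\sD$ be an unknown function. A \emph{query} at $x$ with \emph{precision} $p\ge0$ reveals $f^0(x)$ exactly. If $p>0$, it also reveals $\sD(x)$ plus independent $\mathcal N(0,1/p)$ noise. Section~\ref{sec:hard} proves the following statement.

\begin{prop}[Normalized hard objective]\label{prop:hard}
There are absolute constants $\lambda_0$ and $C_2$ with the following property. Let $\lambda\ge\lambda_0$ and $d\ge\lambda^{C_2}$, and let $M$ be a multiple of $20$ with $d^3\le M^2\le e^\lambda$. Then there are $\nu,\epsilon_0\in[\lambda^{-C_2},1]$ and a random function $f=f^0-\sD$ on $\R^d$ such that:
\begin{enumerate}
\item[\rm(a)] Every realization satisfies $0\le\sD\le\lambda^{C_2}$ and $\max\{f(0),f_\nu(0)\}-\inf f\le\lambda^{C_2}M^2$. Both $f$ and $f^0$ are $\lambda^{C_2}(M+d^{5/2})$-Lipschitz.
\item[\rm(b)] A strategy limited to $e^\lambda$ queries and to total precision $\lambda^{-C_2}dM^2$ returns a point with $\|\nabla f_\nu\|\le\epsilon_0$ with probability at most $1/4$.
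\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $C$ large in terms of $C_2$ and $\lambda_0$. The inequalities $e^\lambda\ge d\ge\lambda^C$ and $\lambda\ge\log3$ force $\lambda\ge\lambda_0$. Let $M$ be the largest multiple of $20$ with $8\lambda^{3C_2}M^2\le\Delta/(\eta\eps)$. By \eqref{eq:regime}, Proposition~\ref{prop:hard} applies. Set
\[
H:=\frac{4\eta\eps}{\nu\epsilon_0}\le4\lambda^{2C_2}\eta\eps,\qquad \Psi^\circ(y):=Hf(\nu y/\eta).
\]
Then $\Psi^\circ$ is $L$-Lipschitz by \eqref{eq:regime}, and both $\Psi^\circ$ and $\Psi^\circ_\eta$ have gap at most $\Delta/2$. Moreover, $\|\nabla\Psi^\circ_\eta(y)\|\le4\eps$ is equivalent to $\|\nabla f_\nu(\nu y/\eta)\|\le\epsilon_0$.

Suppose an algorithm achieves \eqref{eq:goal} with expected work at most $W:=\lambda^{-C}W_*$ on all instances. Stop it before its work exceeds $4W$. By Markov's inequality, it still returns a point with $\|\nabla\Psi_\eta\|\le2\eps$ with probability at least $1/2$. It makes at most $4W\le e^\lambda$ calls.

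\emph{Gradient model.} Take $\Psi=\Psi^\circ$. A call is simulated by a query of precision $H^2/\sigma^2$. The total precision is at most $4WH^2/\sigma^2\le\lambda^{-C_2}dM^2$, contradicting (b).

\emph{Solver model.} Choose a mesh $\delta$ with $L\delta\sqrt d\le\eta\eps$. Let the data encode a uniform shift of the grid $\delta\Z^d$ and an independent standard Gaussian $\xi_a$ at each grid point $a$. Let $[y]$ be the result of rounding $y$ down to the shifted grid, and put
\[
G(y;Z):=\Psi^\circ([y])+\frac\beta2\,\xi_{[y]},\qquad
G_{\beta'}(y;Z):=\begin{cases}G(y;Z),&\beta'<\beta,\\ Hf^0(\nu y/\eta),&\beta'\ge\beta.\end{cases}
\]
This loss arises from the lower-level objective $\frac12(x-G(y;Z))^2$ and $g(h,X)=h$.

Since $y-[y]$ is uniform on $[0,\delta)^d$, the function $\Psi$ is an average of translates of $\Psi^\circ$. It is therefore $L$-Lipschitz, and $|\Psi-\Psi^\circ|\le\eta\eps\le\Delta/4$. This gives Assumption~\ref{a:obj}. Assumption~\ref{a:fd} holds with $\bar G_y=\Psi^\circ_\eta(y)$, by \eqref{eq:lipB} and $3\eta L+\eta\eps+\beta/2\le B$. Assumption~\ref{a:solver} holds because $H\sup\sD+\eta\eps+\beta/2\le\beta$. By \eqref{eq:bias}, $\|\nabla\Psi_\eta\|\le2\eps$ implies $\|\nabla\Psi^\circ_\eta\|\le3\eps$.

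To simulate the algorithm, draw the shifts ourselves. A call with $\beta'\ge\beta$ needs a query of precision zero. A call with $\beta'<\beta$ costs at least $c(\beta)$. It either repeats an earlier answer for the same pair and grid point, or is simulated by a query at $\nu[y]/\eta$ of precision $4H^2/\beta^2$. The total precision is at most $16WH^2/(\beta^2c(\beta))\le\lambda^{-C_2}dM^2$, again contradicting (b).
\end{proof}

\begin{rem}
The lower bound does not depend on our having weakened the finite-difference assumption of \cite{CSSW}. In the small-smoothing regime $8\eta L\sqrt d\le B$, the solver instance satisfies Assumption~\ref{a:fd} with $\bar G_y=G(y;\cdot)$, because $\sqrt{3d}\,\eta L+2\eta\eps+\beta/\sqrt2\le B$. The same holds for each $G_{\beta'}$, and each $\E\,G_{\beta'}$ is $L$-Lipschitz.
\end{rem}

\section{Construction of the hard objective}\label{sec:hard}
This section proves Proposition~\ref{prop:hard}. The objective has a clock variable and a valley that descends as the clock advances. Staying in the valley requires a sequence of hidden passwords. Holding one password switches on a weak force that leads the smoothed objective to the next one. Only this force carries information about a password that has not yet been found.

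Throughout, $\lambda$ is large and $d$ exceeds a large fixed power of $\lambda$. The exponents in $\pl$ are absolute and do not depend on that power. Put
\[
J:=\lceil\log_2\lambda\rceil,\qquad q:=\lceil2\lambda\rceil .
\]

\subsection{A tree of bilinear maps}\label{sec:tree}
There is an absolute integer $C_0$ such that, for each $n$, some bilinear map $Q:\R^n\times\R^n\to\R^{C_0n}$ satisfies
\begin{equation}\label{eq:rip}
2\|a\|\|b\|\le\|Q(a,b)\|\le4\|a\|\|b\|\qquad\text{for all }a,b .
\end{equation}
Indeed, by \cite[Theorem~2.3]{CP} there is a linear map $\mathcal A:\R^{n\times n}\to\R^{C_0n}$ with $\frac12\|T\|_F^2\le\|\mathcal AT\|^2\le\frac32\|T\|_F^2$ for all $T$ of rank one. Take $Q(a,b)=\sqrt8\,\mathcal A(ab^\top)$. We fix one such map in each dimension and write $Q$ for all of them.

Consider a complete binary tree of height $J$ with root $o$, where $v0$ and $v1$ denote the children of $v$. Let $m$ be a positive integer. A node $v$ of height $i$ carries a variable $y_v\in\R^{C_0^im}$, and there is an output variable $z\in\R^{C_0^Jm}$. We call these vectors \emph{blocks}. Given $u_v\in\{\pm m^{-1/2}\}^m$ at the leaves, define unit vectors at the other nodes and the \emph{password} $w$ by
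\[
u_v:=\frac{Q(u_{v0},u_{v1})}{\|Q(u_{v0},u_{v1})\|},\qquad w:=u_o .
\]
Let $\Lambda(y):=(1+\|y\|^2)y$. Put $r_v:=\Lambda(y_v)$ at leaves and $r_v:=\Lambda(y_v)-Q(y_{v0},y_{v1})$ elsewhere. The polynomial
\[
P:=\frac12\sum_v\|r_v\|^2+\frac\kappa2\|z-y_o\|^2
\]
has degree six and does not depend on the vectors $u_v$.

The first lemma below says that pushing the leaves along $u_v$ moves $z$ towards $w$. The second says that $w$ stays unpredictable until order $m$ bits are known about some leaf. Both are proved in Appendix~\ref{app:tree}.

\begin{lem}[Equilibria]\label{lem:tree}
There are absolute constants $C_*,C_3\ge4$ such that the following holds for $\kappa:=C_3^{-J}/10$. Suppose that $\langle z,w\rangle\le3/4$ and
\[
\|\nabla_{y_v}P+b_vy_v-a_vu_v\|\le\frac\kappa{20}\ \text{ for all }v,\qquad
\|\nabla_zP+bz-\mu w\|\le\frac\kappa{20},
\]
where $b_v,b,\mu\ge0$, $a_v\in[0,27]$ at leaves, and $a_v=0$ elsewhere. Then:
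\begin{enumerate}
\item[\rm(i)] All blocks have norm at most $C_*$.
\item[\rm(ii)] If $b$ and all $b_v$ vanish, then $a_v<8$ for some leaf $v$.
\end{enumerate}
\end{lem}

\begin{lem}[Unpredictability]\label{lem:spread}
Let $m\le e^\lambda$. Suppose that the leaf vectors are independent, and that the law of each has relative entropy at most $m/100$ with respect to the uniform law. Then $\E\langle z,w\rangle^2\le5\cdot8^J\|z\|^2/m$ for every fixed $z$.
\end{lem}

Put $R:=(m/(250\cdot8^J))^{1/2}$. In the setting of Lemma~\ref{lem:spread}, Markov's inequality gives
\begin{equation}\label{eq:half}
\PP(\langle z,w\rangle>0.2)\le\tfrac12\qquad\text{whenever }\|z\|\le R .
\end{equation}

\subsection{The objective}\label{sec:objective}
\paragraph{Variables.}
There is a clock $t\in\R$, and we write $\tau:=t/M$. There are two \emph{inner registers}, even and odd, each consisting of the blocks of $q$ trees. There are also two \emph{outer registers} $\zeta^{\rm even},\zeta^{\rm odd}\in\R^q$. Let $m$ be the largest integer for which all these variables fit in $\R^d$. The remaining coordinates are unused. Then $m\ge d/\pl$. Set
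\[
\nu:=\frac R{16\sqrt d}\le\frac1\lambda,\qquad \epsilon_0:=\frac\kappa{40}.
\]
Both numbers are at least $\lambda^{-O(1)}$, and $R\ge8C_*$. Let $\Pi$ project each block onto the ball of radius $R$.

\paragraph{Keys.}
For $k\in\Z$, \emph{inner key} $k$ consists of uniformly random leaf vectors $u_{k,l,v}$ for trees $l=1,\dots,q$. It has passwords $w_{k,l}$. For $j\in\Z$, \emph{outer key} $j$ is a uniformly random $\omega_j\in\{\pm1\}^q$. All signs are independent. Each key acts on the register whose parity is that of its index, and the variables in the next display belong to that register. Let $[a]_0^b:=\min\{b,\max\{0,a\}\}$, and define \emph{scores} and \emph{drives} by
\begin{align*}
s_k&:=\min_l\langle\Pi z_l,w_{k,l}\rangle,&
\sD_k&:=9\sum_l\sum_{v\text{ leaf}}\big[\langle\Pi y_{l,v},u_{k,l,v}\rangle+C_*+1\big]_0^{2C_*+2},\\
S_j&:=\min_l\omega_{j,l}\zeta_l/M,&
\sE_j&:=2\sum_l\big[\omega_{j,l}\zeta_l+M\big]_0^{2M}.
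\end{align*}
The formula for $S_j$ is used for $1\le j\le M$. We put $S_j:=1$ for $j\le0$ and $S_j:=0$ for $j>M$.

\paragraph{Switches.}
We use five continuous functions with values in $[0,1]$, each linear between the indicated ranges.
\begin{center}
\begin{tabular}{lccccc}
\toprule
&$\alpha(a)$&$\bar\alpha(a)$&$\alpha^\circ(a)$&$\phi(a)$&$\bar\phi(a)$\\
\midrule
equal to $1$ for&$|a|\le0.4$&$|a|\le0.7$&$|a|\le0.12$&$a\ge0.5$&$a\ge0.3$\\
equal to $0$ for&$|a|\ge0.6$&$|a|\ge0.8$&$|a|\ge0.14$&$a\le0.4$&$a\le0.2$\\
\bottomrule
\end{tabular}
\end{center}
The integer translates of $\alpha$ sum to one. Define the locally finite sums
\begin{gather*}
\chi:=\sum_k\alpha(t-k)\phi(s_k),\qquad \Xi:=\sum_j\alpha(\tau-j)\phi(S_j),\\
\gamma_k:=\bar\alpha(t-k)\bar\phi(s_k),\qquad \Gamma_j:=\bar\alpha(\tau-j)\bar\phi(S_j),\\
\theta_k:=\bar\alpha(t-k)\Big(\sum_i\gamma_i+\sum_j\alpha^\circ(\tau-j)\bar\phi(S_j)\Big),\qquad
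\Theta_j:=\bar\alpha(\tau-j)\big(\chi\,\Gamma_{j-1}+\Gamma_j+\Gamma_{j+1}\big).
\end{gather*}
Here $\chi,\Xi\in[0,1]$ indicate the inner and outer valley, and $\theta_k,\Theta_j\in[0,3]$ are the strengths of the drives. Let $\saw(t)$ be the continuous $M$-periodic function with minimum zero that has slope $-8$ where $\dist(\tau,\Z)<0.1$ and slope $2$ elsewhere. Thus $0\le\saw\le1.6M$.

\paragraph{Definition of $f$.}
Let $P^\flat(x):=\E\,P(x+\mathrm i\nu U)$. This is a real polynomial, and its Gaussian smoothing at scale $\nu$ is $P$, since nonconstant monomials in standard complex Gaussians have mean zero. Set $\sD:=\sum_k\theta_k\sD_k$ and $f:=f^0-\sD$, where
\begin{equation}\label{eq:f}
\begin{aligned}
f^0:={}&\sum_{\text{trees}}P^\flat\circ\Pi+(2\mathcal L+2)\sum_{\text{blocks }x'}\big(\|x'\|-R/4\big)_+
+\|\zeta^{\rm even}\|_1+\|\zeta^{\rm odd}\|_1\\
&-\sum_j\Theta_j\sE_j+A\Big(-t+(1-\chi)\saw(t)+10(1-\Xi)\,t\Big).
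\end{aligned}
\end{equation}
We call the second sum the \emph{wall} and the last term the \emph{clock term}. The sawtooth keeps the inner valley at depth $O(AM)$. The outer valley is deeper, but its sides have width of order $M$. This is how $M^2$ stages fit under a Lipschitz constant of order $M$.

We have $\sD_k\le Cq2^J$ and $\sE_j\le4qM$. So we can fix $A=Cq2^J\ge2$ such that, on any open set where $\chi$ is constant,
\begin{equation}\label{eq:A}
\Big|\partial_t\Big(\sD+\sum_j\Theta_j\sE_j\Big)\Big|\le A/2\quad\text{almost everywhere}.
\end{equation}

The polynomial $P$ is a sum of $\pl$ terms, each a multilinear form of bounded norm and degree at most six evaluated on the diagonal. Hence
\begin{equation}\label{eq:growth}
|P^\flat(x)|\le\pl(\|x\|+\sqrt d)^6,\qquad\|\nabla P^\flat(x)\|\le\pl(\|x\|+\sqrt d)^5 .
\end{equation}
Also, $\Xi=1$ for $t\le0$, $\Xi=0$ for $t\ge M^2+M$, and $\Xi$ is $O(1/M)$-Lipschitz. It follows that $f$ and $f^0$ without the wall have a common Lipschitz bound $\mathcal L=\pl(M+d^{5/2})$ that does not depend on the keys. This defines $\mathcal L$ in \eqref{eq:f}.

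Since $d^3\le M^2$, the same estimates give $\inf f\ge-\pl M^2$ and $f(0)\le\pl M^2$. Finally, $f_\nu(0)\le f(0)+\pl\mathcal L\sqrt d\le\pl M^2$. This proves Proposition~\ref{prop:hard}(a).

We record one monotonicity property. With all other quantities fixed, \emph{$f$ is nonincreasing in each $s_k$ and in each $S_j$, $1\le j\le M$}. Indeed, the drives and the sawtooth are nonnegative, and $\alpha(\tau-j)>0$ implies $t>0$ when $j\ge1$.

\subsection{Stationary points lie at the end of the valley}
We say that a point \emph{opens} inner key $k$ if $\gamma_k>0$ there, and outer key $j$ if $\Gamma_j>0$ there.

\begin{lem}\label{lem:geometry}
For any choice of keys, a point $x$ with $\|\nabla f_\nu(x)\|\le\epsilon_0$ opens outer key $M$.
\end{lem}
\begin{proof}
Let $t,\tau,s_k,S_j$ denote the values at $x$. Call inner key $k$ \emph{current} if $|t-k|\le0.65$, and outer key $j$ current if $|\tau-j|\le0.65$. Of each kind, either one key or two consecutive keys are current.

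Let $\cE$ be the open set of $U$ for which $\|\nu U\|<R/8$ and $|\langle\nu U,e\rangle|<0.01$ for the following unit vectors $e$: the clock axis, the axes of the outer registers, and the leaf vectors and passwords of the current inner keys. Gaussian concentration, $\nu\le1/\lambda$ and $d\ge\lambda^2$ give $\PP(\cE^c)\le e^{-\Omega(\lambda^2)}$. We have $\nabla f_\nu(x)=\E\nabla f(x+\nu U)$, and all Lipschitz constants are $e^{O(\lambda)}$. So $\cE^c$ contributes $o(\epsilon_0)$ as $\lambda\to\infty$, and we call such terms negligible.

Statements made ``on $\cE$'' refer to the point $x+\nu U$. On $\cE$, only current keys contribute to $\chi$ and $\Xi$. Each current key has window $\bar\alpha=1$, and no other key acts on its register.

\emph{Step 1: all blocks of $x$ have norm less than $R/2$.} Otherwise, differentiate along the direction of an offending block $x'$. On $\cE$, the derivative of $(\|\cdot\|-R/4)_+$ in that direction exceeds $0.9$, so its mean exceeds $1/2$. Then $\|\nabla f_\nu(x)\|\ge(2\mathcal L+2)/2-\mathcal L=1$, a contradiction. Hence $\Pi$ is the identity on $\cE$, and the scores of current keys change by less than $0.01$ there.

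\emph{Step 2: if $k$ is current and $\theta_k\ge1$ on $\cE$, then $s_k\ge3/4$.} Otherwise some tree of its register has $\langle z,w\rangle<3/4$. The gradient of $f_\nu$ in the blocks of this tree has three parts.

The term $P^\flat\circ\Pi$ contributes $\nabla P$ at $x$, up to a negligible error, by Step~1, \eqref{eq:growth} and Cauchy--Schwarz. The smoothed wall is convex and radial in each block, so it contributes $b_vy_v$ and $bz$ with $b_v,b\ge0$. For a block of norm at most $R/8$ this contribution is negligible, and we replace its multiplier by zero. On $\cE$, the other terms depend on the tree only through $\sD_k$ and $s_k$. By monotonicity, they contribute $-\mu w$ to $z$ with $\mu\ge0$, and $-a_vu_v$ to each leaf, up to a negligible error. Here
\[
a_v=9\,\E\big[\theta_k\,\mathbf 1_{\cE}\,\mathbf 1\{|\langle y_v+\nu U_v,u_v\rangle|<C_*+1\}\big]\in[0,27].
\]
So Lemma~\ref{lem:tree} applies. By part (i), all blocks have norm at most $C_*\le R/8$. Thus the wall multipliers vanish and $a_v\ge9\PP(\cE)\ge8$ at every leaf. This contradicts part (ii).

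\emph{Step 3: if $j\le M$ is current and $\Theta_j\ge1$ on $\cE$, then $S_j\ge3/4$.} This is trivial for $j\le0$. For $j\ge1$, suppose $\omega_{j,l}\zeta_l<3M/4$, and differentiate with respect to $\omega_{j,l}\zeta_l$ on $\cE$. Where this variable lies in $(-M,M)$, the $\ell_1$ norm contributes at most $1$ and the drive at most $-2$. Below $-M$, the norm contributes $-1$. The dependence through $S_j$ is nonincreasing. So the derivative is at most $-1$ on $\cE$, a contradiction.

\emph{Step 4: $\chi$ is identically $0$ or identically $1$ on $\cE$.} If all current inner keys have $s_k<0.35$, then $\chi=0$. Otherwise $\gamma_k=1$ on $\cE$ for some current $k$. Then $\theta_i\ge1$ for every current $i$, and Step~2 gives $\chi=1$.

Thus \eqref{eq:A} applies on $\cE$. Since $|\partial_tf_\nu(x)|\le\epsilon_0$, the $t$-derivative of the clock term cannot be at least $A$ throughout $\cE$, nor at most $-A$ throughout $\cE$.

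\emph{Step 5: $\chi=0$ is impossible.} Suppose $\chi=0$ on $\cE$. By Step~3, a current outer key with $S_j\ge0.35$ has $S_j\ge3/4$. If key $j-1$ is also current, it then has $S_{j-1}\ge3/4$ too. So on $\cE$, the function $\Xi$ is $0$, or $1$, or the window $\alpha$ of the earlier of two current keys. In the last case the clock is positive and $\partial_t\Xi\le0$. In all cases, the clock term has derivative at least
\[
A\big(-1+\saw'+10(1-\Xi)\big).
\]
If $\dist(\tau,\Z)>0.11$, then $\saw'=2$ on $\cE$, and this is at least $A$. Otherwise there is only one current outer key $j$, and its window $\alpha^\circ$ equals $1$ on $\cE$. If $S_j\ge0.35$, then $\theta_k\ge1$ for all current $k$, and Step~2 would give $\chi=1$. So $\Xi=0$, and the derivative is at least $A(-1-8+10)=A$. Both cases are excluded.

\emph{Step 6: conclusion.} We now have $\chi=1$ on $\cE$. If every current outer key had $S_j<0.35$, then $\Xi=0$ and the clock term would have derivative $9A$. So $\Gamma_j=1$ on $\cE$ for some current $j$, necessarily with $j\le M$. Then $\Theta_i\ge1$ for all current $i$, and Step~3 gives $S_i\ge3/4$ for all current $i\le M$. If key $M+1$ were not current, then $\Xi=1$ and the derivative would be $-A$. Hence keys $M$ and $M+1$ are current and $S_M\ge3/4$.
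\end{proof}

\subsection{The cost of opening the keys}
We first treat a single inner key. Let $n_*:=q2^J$ be its number of leaves, and put $p_*:=m/(12000\,n_*^2)$.

\begin{lem}[One key]\label{lem:one}
Let inner key $k$ be uniformly random. A strategy adaptively chooses at most $e^\lambda+1$ points $x_i$, with coefficients $\vartheta_i\in[0,3]$ and precisions $p_i$. It observes $\vartheta_i\sD_k(x_i)$ plus independent $\mathcal N(0,1/p_i)$ noise. If always $\sum_ip_i\le p_*$, then some $x_i$ opens key $k$ with probability at most $1/10$.
\end{lem}
\begin{proof}
Fix the strategy's random seed. Reveal separately each of the $n_*$ summands of $\vartheta_i\sD_k(x_i)$, with independent noise of variance $1/(n_*p_i)$. Their sum is the original observation. Given this enlarged transcript $\mathcal T$, or any initial part of it, the likelihood factors over the leaves. So the leaves stay independent under the posterior.

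Let $u$ denote the key, $u^\iota$ the key with sign $\iota$ flipped, and $\PP_u$ the law of $\mathcal T$ given $u$. Independence of the signs and convexity of relative entropy give
\[
I(u;\mathcal T)\le\sum_\iota I(u_\iota;\mathcal T\mid u_{-\iota})\le\E\sum_\iota\KL(\PP_u\,\|\,\PP_{u^\iota}).
\]
Flipping coordinate $a$ of leaf $v$ changes one summand, by at most $54|(\Pi y_v)_a|/\sqrt m$. The chain rule for relative entropy therefore yields
\[
I(u;\mathcal T)\le\E\sum_i\frac{n_*p_i}2\cdot n_*\frac{54^2R^2}m\le6n_*^2p_*=\frac m{2000}.
\]
The relative entropy of the posterior with respect to the prior is a nonnegative submartingale with final mean $I(u;\mathcal T)$. By Doob's inequality, it ever exceeds $m/100$ with probability at most $1/20$.

While it is at most $m/100$, \eqref{eq:half} applies to each of the $q$ trees under the posterior. These trees are independent, and opening the key requires all $q$ inner products to exceed $0.2$. So the next point opens it with conditional probability at most $2^{-q}$. The total probability is at most $1/20+(e^\lambda+1)2^{-q}\le1/10$.
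\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}(b)]
Treat the output as one more query, of precision zero. Let
\[
\mathcal K:=\{jM+i:\ 0\le j<M,\ 0.15M<i\le0.2M,\ i,j\in\Z\},\qquad|\mathcal K|=M^2/20 .
\]
Relative to $k=jM+i\in\mathcal K$, call the inner keys below $k$ and the outer keys up to $j$ \emph{known}. Call the inner keys above $k$ and the outer keys above $j$ \emph{future}.

\emph{What a query reveals.} Suppose a point opens neither key $k$ nor a future key. The scores of these keys then contribute nothing to $\chi$, $\Xi$, $\theta$ or $\Theta$. We claim that the future drives are off as well.

For $k'>k$, the window $\bar\alpha(t-k')$ vanishes unless $t>k+0.2$. For such $t$, the windows $\bar\alpha$ of known inner keys and the windows $\alpha^\circ$ of known outer keys vanish. So $\theta_{k'}=0$. For $j'>j$, we have $\Gamma_{j'}=\Gamma_{j'+1}=0$. The window $\bar\alpha(\tau-j')$ vanishes unless $t>(j+0.2)M\ge k$, and for such $t$ we have $\chi=0$. So $\Theta_{j'}=0$. At this point, therefore,
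\begin{equation}\label{eq:trunc}
f^0=f^{0,k},\qquad \sD=\sD^{k}+\vartheta^k\sD_k .
\end{equation}
Here $f^{0,k}$, $\sD^k$ and $\vartheta^k\in[0,3]$ are obtained by setting the scores of key $k$ and of the future keys to zero. They are defined everywhere and depend only on known keys.

\emph{An auxiliary run.} Run the strategy through phases indexed by $\mathcal K$ in increasing order. In phase $k$, a query that does not open key $k$ is answered according to \eqref{eq:trunc}. A query that opens key $k$ ends the phase and is submitted again in the next one. The run halts if the last phase ends. We use the same seed and noise as in the true run.

Call the run \emph{bad} if a query submitted in some phase opens a key that is future for that phase. Everything up to such a submission is independent of those keys. At most four keys have a nonzero window at a given point. Each future one is opened with probability at most $2^{-q}$, by \eqref{eq:half} for inner keys and by independence of signs for outer keys. There are at most $e^\lambda+1+M^2$ submissions, so
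\[
\PP(\text{bad})\le4(2e^\lambda+1)2^{-q}\le1/20 .
\]
If the run is not bad, it agrees with the true run until it halts. Outer key $M$ is future in every phase. By Lemma~\ref{lem:geometry}, success of the true run then requires that all phases end.

\emph{Adding the costs.} Call a phase \emph{short} if it ends and the queries answered in it have total precision at most $p_*$. Given the known keys and the history at the start of phase $k$, key $k$ is uniform. Continue answering by \eqref{eq:trunc}, whether or not key $k$ is opened, until the precision would exceed $p_*$. Count the first unanswered query with precision zero. Lemma~\ref{lem:one} applies to this continuation, so phase $k$ is short with probability at most $1/10$.

If all phases end and the total precision is at most $p_*|\mathcal K|/2$, then at least half of the phases are short. By Markov's inequality, this has probability at most $1/5$. The success probability is thus at most $1/20+1/5=1/4$. Finally, $p_*|\mathcal K|/2\ge dM^2/\pl$.
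\end{proof}

\section{Conclusion}
In the range \eqref{eq:regime}, and up to logarithms, a lower-level solver with doubling cost affects the optimal work only through $\sup_{\eta\eps\le\beta\le B}\beta^2c(\beta)$. All solvers that converge at least at the Monte Carlo rate lead to work $\widetilde O(d\eta^{-3}\eps^{-3})$, and this cannot be improved.

Several questions remain open. The bounds differ by a power of a logarithm, which we have not optimized. The lower bound does not cover bounded $d$, or $d$ beyond the power of $1/\eps$ allowed by \eqref{eq:regime}. It also uses either discontinuous sample losses, which the assumptions of \cite{CSSW} permit, or fresh lower-level noise at each call. It does not settle the problem with Lipschitz sample losses and common random numbers across hyperparameters.

\appendix
\section{Omitted proofs}

\subsection{Omitted proof for Section~\ref{sec:method}}\label{app:oracle}
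\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
\emph{(i)} The levels telescope. The term evaluated at $y+\eta\widetilde U$ is independent of $U$, and both $U$ and $UU^\top-I$ are centered. Differentiating the Gaussian density once and twice gives the two means. The bias bound follows from \eqref{eq:bias} and $|\E\,G_{\beta_{\bar\ell}}-\Psi|\le\eta\eps/4$.

\emph{(ii)} Put $\mathsf w(u):=\|u\|^2+\|(uu^\top-I)e\|^2$, so that $\E\,\mathsf w(U)=2d+1$. We first show
\begin{equation}\label{eq:weight}
\E\big[|G(y+\eta U;Z)-\bar G_y(Z)|^2\,\mathsf w(U)\big]\le CdB^2 .
\end{equation}
After a change of coordinates, $y=0$, $\eta=1$ and $e=e_1$. Write $\|\cdot\|_Z$ for the $L^2$ norm over $Z$, and let $\rho_a(u):=\|u-a\|^2\pi(u-a)$, which has integral $d$. Assumption~\ref{a:fd} reads
\begin{equation}\label{eq:shift}
\int\|G(u;\cdot)-\bar G_a\|_Z^2\,\rho_a(u)\,du\le dB^2\qquad\text{for every }a .
\end{equation}
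Let $a=\pm e_1$. On the set $\{\langle u,a\rangle\ge2\}$ we have $\rho_a\ge\rho_0/4$, and so $\int\min\{\rho_0,\rho_a\}\ge d/C$. Integrate
\[
\|\bar G_a-\bar G_0\|_Z^2\le2\|G(u;\cdot)-\bar G_a\|_Z^2+2\|G(u;\cdot)-\bar G_0\|_Z^2
\]
against this minimum. It follows that $\|\bar G_a-\bar G_0\|_Z^2\le CB^2$. Hence \eqref{eq:shift} holds for $a=\pm e_1$ with $\bar G_0$ in place of $\bar G_a$, up to a constant factor.

To prove \eqref{eq:weight}, it now suffices to show $\mathsf w\pi\le C(\rho_{e_1}+\rho_{-e_1})$. We have $\mathsf w(u)\le1+\|u\|^2(1+u_1^2)$. If $|u_1|\ge2$, choose $a$ with $\langle u,a\rangle=|u_1|$, which gives $\rho_a(u)\ge\frac14\|u\|^2e^{|u_1|-1/2}\pi(u)$. If $|u_1|<2$, the opposite choice gives $\rho_a(u)\ge(1+\|u\|^2)e^{-5/2}\pi(u)$. This proves the inequality in both cases.

Given $U$, a solver error at tolerance $\beta$ has mean square at most $\beta^2$. The variable $G(y+\eta\widetilde U;Z)-\bar G_y(Z)$ is independent of $U$, and its mean square is at most $B^2$ by Assumption~\ref{a:fd}. Together with \eqref{eq:weight}, this gives $\E[\delta_\ell^2\,\mathsf w(U)]\le C_1d\beta_\ell^2$ at each fixed level. Therefore
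\[
\E\|\mathcal G(y)\|^2+\eta^2\E\|\mathcal H(y)e\|^2\le\frac{C_1d}{\eta^2}\sum_\ell\frac{\beta_\ell^2}{p_\ell}=V .
\]
By Jensen's inequality, \eqref{eq:weight} also gives $\|\nabla^2\Psi_\eta(y)e\|^2\le CdB^2/\eta^4$. This is at most $V/\eta^2$ for large $C_1$, because $\cP\cS\ge B^2$.

\emph{(iii)} A draw has expected cost at most $2\sum_\ell p_\ell c(\beta_\ell)=2\cS/\cP$. Also $V\ge B^2/\eta^2\ge\eps^2$.
\end{proof}

\subsection{Omitted proofs for Section~\ref{sec:hard}}\label{app:tree}
\begin{proof}[Proof of Lemma~\ref{lem:tree}]
All constants below are uniform in $J$ and in $\kappa\le1$.

\emph{(i)} Let $Y:=\max_v\|y_v\|$. The condition on $z$ says that $(\kappa+b)z=\kappa y_o+\mu w+e$ with $\|e\|\le\kappa/20$. So $z=z_0+\mu'w$ with $\|z_0\|\le Y+1$ and $\mu'\ge0$. From $\langle z,w\rangle\le3/4$ we get $\mu'\le Y+2$, and thus $\|z\|\le2Y+3$.

Suppose $Y\ge1$ and take $v$ with $\|y_v\|=Y$. The Jacobian of $\Lambda$ satisfies $\Lambda'(y)y=(1+3\|y\|^2)y$. If $v$ has parent $p$, then
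\[
\langle y_v,\nabla_{y_v}P\rangle=(1+3Y^2)\langle y_v,r_v\rangle-\langle r_p,Q(y_{p0},y_{p1})\rangle .
\]
At the root, the last term is replaced by $+\kappa\langle y_o-z,y_o\rangle$. By \eqref{eq:rip}, $\langle y_v,r_v\rangle\ge Y^4-4Y^3$, and the last term is $O(Y^5)$ in both cases. Since $b_v\ge0$, the hypothesis gives $3Y^6-CY^5\le28Y$. So $Y$ and $\|z\|$ are bounded by an absolute constant $C_*\ge4$.

\emph{(ii)} Suppose that $a_v\ge8$ at every leaf. We have $\Lambda'\succeq I$. The condition at the root gives $\|r_o\|\le C\kappa$. At any other internal node $v$ with parent $p$, it gives $\|r_v\|\le4C_*\|r_p\|+\kappa$. Hence $\|r_v\|\le C^J\kappa$ at all internal nodes.

The function $\psi(y):=\frac12\|\Lambda(y)\|^2$ is $1$-strongly convex, with gradient $(1+\|y\|^2)(1+3\|y\|^2)y$. At a leaf, the equation $\nabla\psi(y_v^*)=a_vu_v$ has the solution $y_v^*=\varrho_vu_v$ with $\varrho_v\in[1,2]$. The hypothesis and the bound on the parent's residual give $\|y_v-y_v^*\|\le C^J\kappa$.

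At internal nodes, put $y_v^*:=\Lambda^{-1}(Q(y^*_{v0},y^*_{v1}))$. By induction, $y_v^*=\varrho_vu_v$ with $\varrho_v\in[1,4]$, since \eqref{eq:rip} gives $\varrho_v+\varrho_v^3\in[2,64]$. The map $\Lambda^{-1}$ is $1$-Lipschitz, so
\[
\|y_v-y_v^*\|\le\|r_v\|+4C_*\big(\|y_{v0}-y_{v0}^*\|+\|y_{v1}-y_{v1}^*\|\big).
\]
Thus $\|y_o-\varrho_ow\|\le C_3^J\kappa$ for an absolute constant $C_3\ge4$. With $\kappa=C_3^{-J}/10$ and $b=0$, we get
\[
\langle z,w\rangle\ge\langle y_o,w\rangle-\tfrac1{20}\ge1-\tfrac1{10}-\tfrac1{20}>\tfrac34,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Call a random unit vector \emph{$(a,b)$-spread} if its second-moment matrix satisfies $\Sigma\preceq aI+T$ for some $T\succeq0$ with $\tr T\le b$.

\emph{Leaves.} Let $E$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $4/m$. Let $r$ be its rank and $s:=\tr(E\Sigma)\ge4r/m$. Under the uniform law, $\sqrt m\,u$ is $1$-subgaussian. Introducing an independent Gaussian $U$ gives
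\[
\E_{\rm unif}\,e^{m\|Eu\|^2/4}=\E_{\rm unif}\E_U\,e^{\sqrt{m/2}\,\langle EU,u\rangle}\le\E\,e^{\|EU\|^2/4}=2^{r/2}.
\]
The variational formula for relative entropy yields $ms/4\le m/100+r/2\le m/100+ms/8$. So each leaf is $(4/m,0.08)$-spread.

\emph{Internal nodes.} Suppose both children of $v$ are $(a,b)$-spread with $b\le1$, with matrices $\Sigma,T$ and $\Sigma',T'$. For fixed $z$, write $\frac12\langle z,Q(x,x')\rangle=x^\top K_zx'$. The matrix $K_z$ is linear in $z$ and has operator norm at most $2\|z\|$. The children are independent and $\|Q(u_{v0},u_{v1})\|\ge2$. Therefore
\[
\E\langle z,u_v\rangle^2\le\tr(\Sigma K_z\Sigma'K_z^\top)
\le a\tr(K_z\Sigma'K_z^\top)+a\tr(TK_zK_z^\top)+\tr(TK_zT'K_z^\top).
\]
Since $\tr\Sigma'=1$ and $\tr T\le1$, the first two terms sum to at most $8a\|z\|^2$. The third is a positive semidefinite quadratic form in $z$. In terms of the eigenpairs $(t_i,x_i)$ of $T$ and $(t_j',x_j')$ of $T'$, its trace is
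\[
\tfrac14\sum_{i,j}t_it_j'\|Q(x_i,x_j')\|^2\le4b^2 .
\]
So $u_v$ is $(8a,4b^2)$-spread. The quantity $4b$ starts at $0.32<1/e$ and is squared at each height. At the root, $a=4\cdot8^J/m$ and $b\le e^{-2^J}\le e^{-\lambda}\le1/m$. This proves the claim.
\end{proof}

\end{document}
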